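# Limit Gains of Adaptive Platoons at High Cruising Speed: Learning Can Destroy String Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work determines which controller a heterogeneous platoon learns under the set-theoretic adaptive cruise control of Pandey, Basu Roy and Baldi. A nominal leader performs a multisine maneuver around a cruising speed $v_c$. The followers start at equilibrium with zero adaptive gains, and their engine mismatch is below an explicit bound. For large $v_c$, three of the four gains of each follower converge to their ideal values. The fourth, which multiplies the spacing error, starts at its ideal value and moves to a limit that we compute in closed form, with an error $O(1/v_c)$ uniform in the platoon length. The resulting limit platoon responds to leader commands exactly as the virtual platoon does, but it passes disturbances from vehicle to vehicle. In this regime, it is string stable for all adaptation weights, engines and maneuvers if and only if the time gap satisfies two explicit inequalities. The first requires at least twice the nominal engine lag. When it fails, suitable weights produce exponential amplification along the platoon, which at standstill persists with adaptation switched on.

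**Index Terms**—limit platoon, virtual platoon, cooperative adaptive cruise control, parameter convergence, partial excitation, string stability.

## I. Introduction

Wireless links allow automated vehicles to travel in platoons at short distances. In Cooperative Adaptive Cruise Control (CACC), each vehicle combines its radar measurement with a signal received from its predecessor. The usual requirement is string stability, meaning that perturbations do not grow from one vehicle to the next. Without communication, the classical time-headway law needs a time gap of at least twice the engine lag [1]. With an ideal link and identical known vehicles, the CACC of [2] is string stable for every positive time gap. Controllers of this type also confine a disturbance on one vehicle to the two adjacent spacing errors [3].

For unknown heterogeneous engines, model reference adaptive control (MRAC) makes the actual platoon (AP) track a homogeneous reference platoon (RP) [4], [5]. Pandey, Basu Roy and Baldi [6] add a virtual platoon (VP), which runs the controller of [2] on nominal vehicles. Using the barrier function of [7], they bound the distance between the AP and the VP and show that it tends to zero. They infer that the AP acquires the string stability of the VP asymptotically.

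Convergence along one trajectory, however, does not determine the response to a new perturbation. This raises the question studied here: *to which platoon do the adaptive gains converge, and is that platoon string stable?*

The question is not settled by making the maneuver rich. The law of [6] adapts a gain on the spacing error, while a VP started at equilibrium has zero spacing error whatever the leader does. General MRAC theory shows that the parameter error approaches the unexcited subspace [8], without locating its limit there. For single plants, limit estimates and the possibility that they are destabilizing were studied in [9]–[11]. Recent platooning designs [12], [13] obtain correct estimates under weak excitation by adapting one time constant per vehicle, and so do not address an unexcited gain. To the best of our knowledge, the limit of such a gain has not been computed for a string of interacting adaptive systems.

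The first contribution of this work is such a computation (Theorem 2). It assumes a nominal leader, an equilibrium start with zero gains, a multisine maneuver, mismatch below an explicit bound, and high cruising speed. The gains of each follower then obey an approximate conservation law, uniformly in time and in the platoon length. This law fixes the limit of the unexcited gain. The main step shows that the parameter error of each vehicle rotates at a rate proportional to the mean-square jerk of its virtual counterpart. String stability of the VP makes adjacent rates different, so the interaction between neighbors averages out.

The second contribution is an exact criterion, in the same regime, for the learned platoon to be string stable for all weights, engines and maneuvers (Theorem 3). Below an explicit time gap, and for suitable weights, learning creates exponential amplification. At standstill, this amplification also occurs in the nonlinear adaptive system, although the same system transmits nothing before learning (Theorem 4). These results are compatible with the tracking bounds of [6].

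Section II collects preliminaries and Section III gives the model. Section IV introduces the limit platoon, Section V computes the limit gains, and Section VI treats string stability after learning.

*Notation.* $D=d/dt$, and $\mathrm i$ is the imaginary unit. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|x|_P^2=x^TPx$. The signal norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are taken on $[0,t_f]$. No constant depends on $t_f$, so the bounds extend to $[0,\infty)$. The zero-state response of a transfer function $R$ to a signal $f$ is $R[f]$. Physical quantities are treated as numbers in fixed units.

## II. Preliminaries

**Definition 1** (String stability [2], [6]). A cascade of linear systems $\Upsilon_j=T_j[\Upsilon_{j-1}]$ with external input $\Upsilon_0$ is *string stable* if every subsystem is asymptotically stable and $\sup_\omega|T_j(\mathrm i\omega)|\le1$ for every $j$.

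**Definition 2.** A *multisine* $S$ is a finite sum of sinusoids and a constant. Its time average is $\langle S\rangle$. Its steady-state response through a stable proper rational function $R$ is $S^R$.

The next lemma contains standard averaging and swapping estimates; see [14], [15] for these techniques.

**Lemma 1.** *For scalar $C^1$ signals $f,g$,*

$$\Big|\int_0^{t_f}(S-\langle S\rangle)fg\,dt\Big|\le C\big(\|f\|_\infty\|g\|_\infty+\|\dot f\|_2\|g\|_2+\|f\|_2\|\dot g\|_2\big),\tag{1}$$

$$\|R[fS]-fS^R\|_2\le C\big(|f(0)|+\|\dot f\|_2\big).\tag{2}$$

*Here $C$ depends only on $R$, the frequencies of $S$, and a bound on its coefficients.*

*Proof.* Since $S-\langle S\rangle$ has a bounded primitive, (1) follows by integration by parts.

For (2), take a stable realization of $R$ with state matrix $\mathcal A$. Let $w$ be its state under the input $fS$, and let $S_1$ be its steady state under the input $S$. Then $\hat w=w-fS_1$ satisfies $\dot{\hat w}=\mathcal A\hat w-\dot fS_1$ and $\hat w(0)=-f(0)S_1(0)$. The signal in (2) is a linear function of $\hat w$. ∎

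**Lemma 2.** *Let $m,d_0>0$. Let $d(t)\ge d_0$ be bounded, and let $G(t)$ lie between two positive constants. If $\varepsilon>0$ and $\|\dot G\|_\infty$ are small enough, the solutions of*

$$m\dot z=\varepsilon^{-1}Y-dz+g_1,\qquad \dot Y=-\varepsilon^{-1}Gz+g_2\tag{3}$$

*satisfy*

$$\|z\|+\|Y\|\le C\big(|z(0)|+|Y(0)|+\|g_1\|+\|g_2\|\big)$$

*in both the $\mathcal L_2$ and the $\mathcal L_\infty$ norm. The constant and the smallness threshold depend only on $m$, $d_0$ and the bounds on $d$ and $G$.*

*Proof.* The function $V=mGz^2+Y^2-\varepsilon d_0zY$ is comparable to $z^2+Y^2$, and

$$\dot V=-(2d-d_0)Gz^2-\frac{d_0}{m}Y^2+m\dot Gz^2+\frac{\varepsilon d_0d}{m}zY+O\big((|z|+|Y|)(|g_1|+|g_2|)\big).$$

Hence $\dot V\le-V/C+C(g_1^2+g_2^2)$, which gives both estimates. ∎

## III. Platoon Model

### A. Baseline and Adaptive Controllers

We use the model of [6]. Follower $j\in\{1,\dots,N\}$ has the state $x_j=(e_j,v_j,a_j,u_j)^T$, consisting of its spacing error, velocity, acceleration and baseline input. Fix a time gap $h>0$, a nominal lag $\bar\tau>0$, and gains $k_p>0$, $k_d>\bar\tau k_p$. Define

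$$H(s)=hs+1,\qquad K(s)=k_ds+k_p,\qquad p(s)=\bar\tau s^3+s^2+K(s).$$

The polynomial $p$ is Hurwitz. With unknown $\tau_j,\Lambda_j>0$, the AP is

$$\begin{aligned}\dot e_j&=v_{j-1}-v_j-ha_j,&\dot v_j&=a_j,\\ \tau_j\dot a_j&=-a_j+\Lambda_j(u_j+\hat k_j^Tx_j),&H(D)u_j&=K(D)e_j+u_{j-1}.\end{aligned}\tag{4}$$

Throughout this work the leader is nominal and common to all three platoons:

$$\dot v_0=a_0,\qquad \bar\tau\dot a_0=-a_0+u_0,\qquad H(D)u_0=u_{in}.$$

For such a leader, the leader adaptation of [6] stays at rest when started with zero gains and zero error.

Put $w_j=(v_j,u_j)^T$. The VP is $\dot x_{v,j}=A_mx_{v,j}+B_ww_{v,j-1}$ and the RP is $\dot x_{r,j}=A_mx_{r,j}+B_ww_{j-1}$, where

$$A_m=\begin{bmatrix}0&-1&-h&0\\0&0&1&0\\0&0&-1/\bar\tau&1/\bar\tau\\k_p/h&-k_d/h&-k_d&-1/h\end{bmatrix},\qquad B_w=\begin{bmatrix}1&0\\0&0\\0&0\\k_d/h&1/h\end{bmatrix}.$$

Let $B_u=(0,0,1,0)^T$ and $A_m^TP_m+P_mA_m=-Q_m$ with $Q_m>0$. Define $\tilde x_j=x_j-x_{r,j}$ and $\eta_j=B_u^TP_m\tilde x_j$. The barrier function is $\psi_j=|\tilde x_j|_{P_m}^2/(c-|\tilde x_j|_{P_m})$, and the adaptive law of [6] reads

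$$\dot{\hat k}_j=-\frac\gamma c\,\chi_j\,\Delta x_j\,\eta_j,\qquad \chi_j=\frac{1-|\tilde x_j|_{P_m}/(2c)}{(1-|\tilde x_j|_{P_m}/c)^2}\ge1.\tag{5}$$

We have taken the adaptation matrix to be $\gamma\Delta$, with $\gamma>0$ and $\Delta=\operatorname{diag}(\lambda^2,1,1,1)$. We call $\lambda>0$ the *weight* of the spacing error.

### B. Error Coordinates

Put $\vartheta_j=\bar\tau\Lambda_j/\tau_j$ and define the scaled parameter error

$$\beta_j=(\kappa_j,\nu_j,b_j^T)^T=\vartheta_j\hat k_j+\big(0,\,0,\,1-\bar\tau/\tau_j,\,\vartheta_j-1\big)^T,\qquad b_j\in\mathbb R^2.$$

The engine equation becomes

$$\bar\tau\dot a_j=-a_j+u_j+\beta_j^Tx_j,\tag{6}$$

so the ideal gains correspond to $\beta_j=0$. If $\hat k_j(0)=0$, then $\kappa_j(0)=\nu_j(0)=0$, and $|b_j(0)|$ equals the *mismatch*

$$\mu_j=\sqrt{(1-\bar\tau/\tau_j)^2+(1-\vartheta_j)^2}.$$

Finally, define

$$\zeta(s)=(-H(s),\,s,\,s^2,\,-K(s))^T,\qquad q(s)=B_u^TP_m\zeta(s)=q_2s^2+q_1s+q_0.$$

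Direct multiplication gives

$$(sI-A_m)\zeta(s)=B_u\,p(s)/\bar\tau.\tag{7}$$

The following lemma expresses the decoupling of [3] in the present coordinates.

**Lemma 3.** *Suppose that $x_{r,j}(0)=x_{v,j}(0)$ and that $\tilde x_j(0)$ is a multiple of $B_u$, for every $j$. Let $\xi_j(t)=\int_0^t(v_j-v_{v,j})$, so that $\xi_0=0$. Then*

$$p(D)\xi_j=\beta_j^Tx_j,\qquad \tilde x_j=\zeta(D)\xi_j,\qquad \eta_j=q(D)\xi_j,\tag{8}$$

$$\delta_j:=x_j-x_{v,j}=\big(\xi_{j-1}-H(D)\xi_j,\ \dot\xi_j,\ \ddot\xi_j,\ -K(D)\xi_j\big)^T.\tag{9}$$

*Proof.* Define $\xi_j$ for the moment by the first equation in (8), with $\xi_j(0)=\dot\xi_j(0)=0$ and $\ddot\xi_j(0)=B_u^T\tilde x_j(0)$. By (6), $\dot{\tilde x}_j=A_m\tilde x_j+B_u\beta_j^Tx_j/\bar\tau$. By (7), $\zeta(D)\xi_j$ solves the same initial value problem. This gives (8).

Suppose that $w_{j-1}-w_{v,j-1}=(\dot\xi_{j-1},-K(D)\xi_{j-1})^T$, as is the case for $j=1$. Substitution shows that $x_{v,j}+(\xi_{j-1},0,0,0)^T$ solves the RP equation. Adding $\tilde x_j$ gives (9), which continues the induction. The second component of (9) identifies $\xi_j$. ∎

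**Lemma 4.** *The coefficients of $q$ are positive, so $q$ is Hurwitz. At $s=\mathrm i\omega$,*

$$\operatorname{Re}(p\overline q)=\tfrac{\bar\tau}2\,\overline\zeta^{\,T}Q_m\zeta>0,\qquad \operatorname{Re}(H\overline q)=q_0+(hq_1-q_2)\omega^2.\tag{10}$$

*Moreover,*

$$\mu^*:=1-\frac{\bar\tau q_1}{q_2}=\frac{\bar\tau\,(Q_m)_{33}}{2\,(P_m)_{33}}\in(0,1).$$

*Proof.* The first identity follows from (7) and the Lyapunov equation, and the second is immediate. Explicitly,

$$\operatorname{Re}(p\overline q)=(k_p-\omega^2)(q_0-q_2\omega^2)+q_1\omega^2(k_d-\bar\tau\omega^2).$$

Taking $\omega=0$ gives $q_0>0$, and taking $\omega^2=k_p$ gives $q_1>0$. Also $q_2=(P_m)_{33}>0$. Comparing the coefficients of $\omega^4$ gives $q_2-\bar\tau q_1=\bar\tau(Q_m)_{33}/2$. ∎

In these coordinates, the Lyapunov identity of [6] is

$$\frac d{dt}\Big(\gamma\bar\tau\vartheta_j\psi_j+\frac{\kappa_j^2}{\lambda^2}+\nu_j^2+|b_j|^2\Big)=-\frac\gamma c\,\bar\tau\vartheta_j\chi_j\,\tilde x_j^TQ_m\tilde x_j.\tag{11}$$

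It follows from (5) and $\dot\psi_j=(\chi_j/c)(-\tilde x_j^TQ_m\tilde x_j+2\eta_j\beta_j^Tx_j/\bar\tau)$. Together with (9), it shows that solutions starting inside the barrier exist for all times.

## IV. Limit Platoon Dynamics and Its Properties

A *limit platoon* (LP) is the platoon (4) with its gains frozen at $\beta_j=(\kappa_j,0,0,0)^T$. All engine mismatch is then compensated exactly, and only a gain on the spacing error remains.

**Lemma 5.** *Let a disturbance $\Upsilon_0$ be added to the right side of the leader's engine equation, and put $\Upsilon_j=\kappa_je_j$. In the LP,*

$$(p+\kappa_jH)(D)\,e_j=\Upsilon_{j-1}.$$

*The signals $\Upsilon_j$ therefore form a cascade with transfer functions $T_{\kappa_j}$, where*

$$T_\kappa(s)=\frac{\kappa}{p(s)+\kappa H(s)}.\tag{12}$$

*Proof.* Apply $\bar\tau D+1$ to $\ddot e_j=a_{j-1}-H(D)a_j$. Then use $(\bar\tau D+1)a_j=u_j+\Upsilon_j$ and $u_{j-1}-H(D)u_j=-K(D)e_j$. ∎

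We call the LP string stable when this cascade satisfies Definition 1.

**Remark 1.** The command $u_{in}$ does not enter Lemma 5. An undisturbed LP started at equilibrium has $e_j\equiv0$ and coincides with the VP under every command. The two differ only in their response to perturbations, since the VP has $T_0=0$.

**Theorem 1.** *Define*

$$h^*=\sup_{\omega>\sqrt{k_p}}\frac{|p(\mathrm i\omega)|-\operatorname{Im}p(\mathrm i\omega)}{\omega(\omega^2-k_p)}.$$

*Then $2\bar\tau\le h^*<\infty$, and the following hold.*

1. *If $h\ge h^*$, there is $\kappa_->0$ such that every LP with all $\kappa_j\ge-\kappa_-$ is string stable.*
2. *If $h<h^*$, there is $\kappa_*>0$ such that $p+\kappa_*H$ is Hurwitz and $\sup_\omega|T_{\kappa_*}(\mathrm i\omega)|>1$.*

*Proof.* The quotient defining $h^*$ equals $(\omega^2-k_p)/[\omega(|p|+\operatorname{Im}p)]$. It tends to $0$ as $\omega\downarrow\sqrt{k_p}$ and to $2\bar\tau$ as $\omega\to\infty$. This gives the bounds on $h^*$.

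At $s=\mathrm i\omega$, with $\omega>0$,

$$|p+\kappa H|^2-\kappa^2=(|p|-\kappa h\omega)^2+2\kappa\big[k_p-\omega^2+h\omega(|p|+\operatorname{Im}p)\big].$$

This is nonnegative for all $\kappa\ge0$ exactly when the bracket is nonnegative. The bracket is nonnegative for all $\omega>0$ exactly when $h\ge h^*$.

For $\kappa\ge0$, the polynomial $p+\kappa H$ is Hurwitz exactly when $k_d+h\kappa>\bar\tau(k_p+\kappa)$. This always holds if $h\ge\bar\tau$. Small negative $\kappa$ are covered by continuity at $\kappa=0$. This proves 1), and also 2) when $h\ge\bar\tau$.

If $h<\bar\tau$, a pair of roots reaches the imaginary axis at $\kappa=(k_d-\bar\tau k_p)/(\bar\tau-h)$. Any $\kappa_*$ slightly below this value proves 2). ∎

## V. Convergence of the Adaptive Gains

**Assumption 1.**

- The AP, RP and VP start at the equilibrium $(0,v_c,0,0)^T$, with $v_c>0$ and $\hat k_j(0)=0$.
- There is $\bar\mu<\mu^*$ such that $\mu_j\le\bar\mu$ for all $j$.
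- The command is $u_{in}(t)=A\operatorname{Re}\sum_kU_ke^{\mathrm i\omega_kt}$, with $A>0$, finitely many frequencies $0<\omega_1<\omega_2<\cdots$, and $U_k\ne0$.

The small parameters are

$$\varepsilon=\frac{\sqrt{c/\gamma}}{v_c},\qquad \alpha=\frac A{v_c},\qquad \rho=\varepsilon+\alpha+\frac\alpha{\sqrt{\gamma c}}.$$

For a fixed controller and command, $\rho$ is proportional to $1/v_c$. In this section, constants depend only on $h,k_p,k_d,\bar\tau,Q_m,\lambda,\bar\mu$ and the pairs $(\omega_k,U_k)$. In particular, they do not depend on $j$ or $N$.

Throughout the section, we measure lengths in units of $\sqrt{c/\gamma}$. The cruising speed becomes $1/\varepsilon$, the barrier radius becomes $\sqrt{\gamma c}$, and the factor $\gamma/c$ in (5) and (11) becomes one. With $\Phi_j=\varepsilon x_{v,j}$, the adaptive law is

$$\dot\beta_j=-\varepsilon^{-1}\vartheta_j\chi_j\,\Delta(\Phi_j+\varepsilon\delta_j)\,\eta_j.\tag{13}$$

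Put $X_j=(\xi_j,\dot\xi_j,\ddot\xi_j)^T$, whose norm is comparable to $|\tilde x_j|$. Since $|\vartheta_j-1|\le\bar\mu<1$, identity (11) gives

$$\kappa_j^2/\lambda^2+\nu_j^2+|b_j|^2\le\mu_j^2,\qquad \|X_j\|_2\le C.\tag{14}$$

### A. Excitation Provided by the Virtual Platoon

Let $\phi_j\in\mathbb R^2$ collect the last two components of $\Phi_j$. Split it into its steady state and its transient,

$$\phi_j=\alpha_jn_j+\phi_j^{tr},$$

where $\alpha_j>0$ is fixed by $\langle|\dot n_j|^2\rangle=1$. Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

**Lemma 6.** *Under Assumption 1, the following hold for $j\ge1$.*

1. *The first component of $\Phi_j$ vanishes, $\dot\Phi_j(0)=0$, and $|\Phi_j-(0,1,0,0)^T|\le C\alpha$.*
2. *For $0\le l\le3$, the $\mathcal L_2$ and $\mathcal L_\infty$ norms of $D^l\phi_j^{tr}$ are at most $C\alpha$.*
3. *$\alpha_j\le\alpha_{j-1}\le C\alpha_j$, $\ \alpha_j\le C\alpha$, and $\langle\dot n_j\dot n_j^T\rangle\ge I/C$.*
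4. *$\alpha_j^2\langle n_j\dot n_j^T\rangle=\Omega_jJ$, where $\alpha_j^2/C\le\Omega_j\le C\alpha_j^2$ and*

$$\Omega_{j-1}\ge(1+h^2\omega_1^2)\,\Omega_j.\tag{15}$$

*Proof.* By Lemma 5, $e_{v,j}\equiv0$. Hence $u_{v,j}=H^{-j-1}[u_{in}]$ and $a_{v,j}=(\bar\tau s+1)^{-1}[u_{v,j}]$. These filters have nonnegative impulse responses of unit mass. Applying them to $u_{in}$ and to its bounded primitive gives the bound in 1). The equilibrium start gives $\dot\Phi_j(0)=0$.

The transients $u_j^{tr}$ of $\varepsilon u_{v,j}$ satisfy $H(D)u_j^{tr}=u_{j-1}^{tr}$, with $u_{-1}^{tr}=0$ and $|u_j^{tr}(0)|\le C\alpha(1+h^2\omega_1^2)^{-j/2}$. In either norm,

$$\|u_j^{tr}\|\le\|u_{j-1}^{tr}\|+C|u_j^{tr}(0)|,$$

so $\|u_j^{tr}\|\le C\alpha$. Derivatives are bounded by repeated use of $h\dot u_j^{tr}=u_{j-1}^{tr}-u_j^{tr}$. The engine equation transfers the bounds to the acceleration. This proves 2).

In steady state, $\alpha_jn_j=(\mathsf a,\ \mathsf a+\bar\tau\dot{\mathsf a})^T$ for a multisine $\mathsf a$ with frequencies $\omega_k$. For $z\in\mathbb R^2$,

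$$\alpha_j^2\langle(z^T\dot n_j)^2\rangle=(z_1+z_2)^2\langle\dot{\mathsf a}^2\rangle+\bar\tau^2z_2^2\langle\ddot{\mathsf a}^2\rangle.$$

Both averages on the right are comparable to $\alpha_j^2$. Integration by parts gives $\alpha_j^2\langle n_j\dot n_j^T\rangle=\Omega_jJ$ with $\Omega_j=\bar\tau\langle\dot{\mathsf a}^2\rangle$. Finally, passing from $j-1$ to $j$ divides the power at frequency $\omega_k$ by $1+h^2\omega_k^2$. This proves 3) and 4). ∎

### B. Tracking Error at High Speed

At high speed, the velocity gain $\nu_j$ acts as a fast integrator. This determines the tracking error to leading order. Put $B_j=\varepsilon\alpha_jb_j$.

**Lemma 7.** *Under Assumption 1, if $\rho$ is small enough, then $\nu_j\in\mathcal L_2$ and*

$$\|X_j\|_\infty\le C\varepsilon\alpha,\qquad \|\chi_j-1\|_\infty+\|\nu_j\|_\infty\le C\rho,\tag{16}$$

$$\|B_j\|_\infty\le C\varepsilon\alpha_j,\qquad\|\dot B_j\|_2\le C\rho,\qquad\|B_j\|_2\le C,\tag{17}$$

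$$\|\vartheta_j\eta_j-B_j^T\dot n_j\|_2\le C\rho.\tag{18}$$

*Proof.* We omit the index $j$ where possible, but keep it on $\alpha_j$.

*Step 1: reduction to Lemma 2.* Put $y=\beta^Tx_v=\varepsilon^{-1}\beta^T\Phi$. By (8), $p(D)\xi=y+\beta^T\delta$. Differentiate $\eta=q(D)\xi$, and eliminate $\ddot\xi=(\eta-q_1\dot\xi-q_0\xi)/q_2$. This gives

$$m\dot\eta=y-d\eta+\ell,\qquad m=\frac{\bar\tau}{q_2},\qquad d=\frac{\mu^*-b^{(1)}}{q_2}.$$

Here $b^{(1)}$ is the first component of $b$, and

$$\ell=l_0(\beta)\xi+l_1(\beta)\dot\xi+\kappa\xi_{j-1}$$

for fixed affine functions $l_0,l_1$. By (14), $d\ge d_0:=(\mu^*-\bar\mu)/q_2>0$.

Define

$$G=\vartheta|\Phi|^2,\qquad\Psi=\dot\Phi/G,\qquad\eta^0=\varepsilon\beta^T\Psi,\qquad z=\eta-\eta^0.$$

Since $\Delta\Phi=\Phi$, equation (13) gives

$$\varepsilon^2\dot y=-G(z+\iota\eta),\qquad\iota=\chi\Big(1+\varepsilon\frac{\delta^T\Phi}{|\Phi|^2}\Big)-1.$$

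Set $y^0=d\eta^0+m\varepsilon\beta^T\dot\Psi-\ell$ and $Y=\varepsilon(y-y^0)$. Then $(z,Y)$ satisfies (3) exactly, with

$$g_1=-m\varepsilon\dot\beta^T\Psi,\qquad g_2=-\varepsilon^{-1}G\iota\eta-\varepsilon\dot y^0.$$

By Lemma 6, $|\dot G|\le C\alpha$, $z(0)=0$ and $|Y(0)|\le C\varepsilon^2\alpha$.

*Step 2: uniform bounds.* Define

$$\Theta=|\dot\Phi|+|\ddot\Phi|+|D^3\Phi|,\qquad F=\varepsilon(|\nu|+|b|)\Theta,\qquad Z=|X_j|+|X_{j-1}|+F.$$

Lemma 6 gives $\Theta\le C\alpha$ and $|\Psi|+|\dot\Psi|+|\ddot\Psi|\le C\Theta$. The first component of $\Psi$ vanishes, so $|\eta^0|\le CF$ and $|y^0|\le CZ$.

Suppose that $|X_j|,|X_{j-1}|\le C_1\varepsilon\alpha$ on $[0,t_f]$, where $C_1\ge1$ and $C_1\rho$ is small. With constants independent of $C_1$,

$$|\chi-1|+|\iota|\le CC_1\varepsilon\rho,\qquad|\dot\beta|\le C|\eta|/\varepsilon.$$

The terms of $\dot y^0$ that contain $\dot\beta$ are bounded by

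$$C|\dot\beta|\big(|X_j|+|X_{j-1}|+\varepsilon\Theta\big)\le C|\eta|,$$

and its other terms are bounded by $CZ$. Hence $|g_1|+|g_2|\le CC_1\rho Z$. Lemma 2 yields, in both norms,

$$\|z\|+\|Y\|\le C\varepsilon^2\alpha+CC_1\rho\|Z\|.\tag{19}$$

Since $q$ is Hurwitz, $\|X_j\|\le C\|\eta\|\le C(\|z\|+\|F\|)$. Using $\|F\|_\infty\le C\varepsilon\alpha$, we obtain

$$\|X_j\|_\infty\le C_0(1+C_1^2\rho)\,\varepsilon\alpha,$$

where $C_0\ge1$ is independent of $C_1$. Choose $C_1=4C_0$ and $\rho\le C_1^{-2}$. The assumed bound on $X_j$ then improves by a factor of two. Since $X_j(0)=0$ and $X_0\equiv0$, continuity in $t_f$ and induction on $j$ establish it for all times and all vehicles.

The identity $\beta^T\Phi=Y+\varepsilon y^0$ gives

$$|\nu|\le C\big(|Y|+\varepsilon Z+\alpha|b|\big).\tag{20}$$

This completes (16).

*Step 3: energy bounds.* All norms below are finite because $t_f<\infty$. By (14) and Lemma 6,

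$$\|Z\|_2\le C+\|F\|_2,\qquad\|F\|_2\le C\big(\varepsilon\alpha_j\|\nu\|_2+\|B\|_2+\varepsilon\alpha\big).$$

By (19) and (20), $\varepsilon\alpha_j\|\nu\|_2\le C\rho(1+\|F\|_2+\|B\|_2)$. For small $\rho$, absorption gives $\|F\|_2\le C(\rho+\|B\|_2)$, and therefore

$$\|z\|_2+\varepsilon\alpha_j\|\nu\|_2\le C\rho(1+\|B\|_2).\tag{21}$$

Now $\vartheta\eta^0=\varepsilon(\nu\phi^{(1)}+b^T\dot\phi)/|\Phi|^2$ and $|\Phi|^2=1+O(\alpha)$. Inserting $\phi=\alpha_jn+\phi^{tr}$ and using (21), we find

$$\|\vartheta\eta-B^T\dot n\|_2\le C\rho(1+\|B\|_2).\tag{22}$$

Let $\delta'$ collect the last two components of $\delta$. By (13),

$$\dot B=-\alpha_j\vartheta\chi\,(\alpha_jn+\phi^{tr}+\varepsilon\delta')\,\eta.\tag{23}$$

The first two bounds in (17) follow from (14) and (23). By (1) and Lemma 6,

$$\|B^T\dot n\|_2^2\ge\|B\|_2^2/C-C\rho(1+\|B\|_2).$$

On the other hand, (14) and (22) give $\|B^T\dot n\|_2\le C+C\rho\|B\|_2$. Thus $\|B\|_2\le C$ for small $\rho$. Now (22) gives (18), and (21) gives $\nu\in\mathcal L_2$. ∎

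### C. Decorrelation of Adjacent Vehicles

By (9), the update of $\kappa_j$ contains the product $\xi_{j-1}\eta_j$. The energy bound (14) only shows that its integral is $O(1)$, which is the size of the effect to be computed. The next lemma is what makes this integral small.

**Lemma 8.** *In the setting of Lemma 7, let $\Sigma_{ji}=\int_0^{t_f}B_jB_i^Tdt$ and $\varsigma_j=\frac12\operatorname{tr}\Sigma_{jj}$. Then*

$$|\Sigma_{jj}-\varsigma_jI|\le C\rho\quad(j\ge1),\qquad|\Sigma_{j,j-1}|\le C\rho\quad(j\ge2).$$

*Proof.* Write (23) as

$$\dot B_j=-\alpha_j^2\big(n_j\dot n_j^TB_j+r_j\big)-\alpha_jr_j',$$

where

$$r_j=n_j(\vartheta_j\chi_j\eta_j-\dot n_j^TB_j),\qquad r_j'=\vartheta_j\chi_j(\phi_j^{tr}+\varepsilon\delta_j')\eta_j.$$

Lemma 7 gives $\|r_j\|_2\le C\rho$, and the Cauchy–Schwarz inequality gives $\|r_j'\|_1\le C$.

Integrate $D(B_jB_i^T)$ for $i\in\{j-1,j\}$, $i\ge1$, and recall that $\alpha_i$ is comparable to $\alpha_j$. By (17):

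- the boundary terms are $O(\varepsilon^2\alpha_j^2)$;
- the terms containing $r_i$ or $r_j$ are $O(\rho\alpha_j^2)$;
- the terms containing $r_i'$ or $r_j'$ are $O(\varepsilon\alpha_j^2)$.

By (1), replacing $n_i\dot n_i^T$ and $n_j\dot n_j^T$ by their averages costs another $O(\rho\alpha_j^2)$. Lemma 6 then gives

$$\Big|J\Sigma_{ji}-\frac{\Omega_i}{\Omega_j}\Sigma_{ji}J\Big|\le C\rho.$$

Multiplication by $J$ preserves the Frobenius norm. For $i=j-1$, the left side is therefore at least $h^2\omega_1^2|\Sigma_{j,j-1}|$, by (15). For $i=j$, it equals $2|\Sigma_{jj}-\varsigma_jI|$, because traceless symmetric matrices anticommute with $J$. ∎

**Remark 2.** On average, and to leading order, $\dot b_j=-\Omega_jJb_j$. This rotation can be read as a geometric phase in the sense of [16]: the vector $(\nu_j,b_j)$ is carried along while staying nearly orthogonal to the regressor. By (15), adjacent errors rotate at different rates.

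### D. Gain Convergence

Define

$$W_{jk}=\frac{|U_k|^2\,\omega_k^2\,(2+\bar\tau^2\omega_k^2)}{(1+\bar\tau^2\omega_k^2)(1+h^2\omega_k^2)^{j+1}},\qquad
\sigma_j=\frac{\sum_kW_{jk}\operatorname{Re}(H/q)(\mathrm i\omega_k)}{\sum_kW_{jk}\operatorname{Re}(p/q)(\mathrm i\omega_k)}.$$

The weight $W_{jk}$ is proportional to the power of $\dot n_j$ at $\omega_k$. By (10), the denominator of $\sigma_j$ is positive and $|\sigma_j|\le C$.

**Theorem 2.** *There are $\rho_0,C>0$, independent of $N$, such that under Assumption 1 and $\rho\le\rho_0$ the following hold for every follower.*

1. *For all $t\ge0$,*

$$\Big|2\kappa_j(t)-\sigma_j\big(\lambda^2\mu_j^2-\lambda^2|b_j(t)|^2-\kappa_j(t)^2\big)\Big|\le C\rho.\tag{24}$$

2. *The parameter error $\beta_j(t)$ converges to $(\kappa_j^\infty,0,0,0)^T$, where*

$$|\kappa_j^\infty-\kappa_j^\circ|\le C\rho,\qquad\kappa_j^\circ=\frac{\sigma_j\lambda^2\mu_j^2}{1+\sqrt{1+\sigma_j^2\lambda^2\mu_j^2}}.\tag{25}$$

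*Proof.* 1) Take $t_f=t$, and let $R_1,R_2$ be stable proper rational functions. By (18), (2), (1) and (17), for $i\in\{j-1,j\}$ with $i\ge1$,

$$\vartheta_j\vartheta_i\int_0^tR_1[\eta_j]\,R_2[\eta_i]=\int_0^tB_j^T\big\langle\dot n_j^{R_1}(\dot n_i^{R_2})^T\big\rangle B_i+O(\rho).\tag{26}$$

Take $i=j-1$, $R_1=1$ and $R_2=1/q$. Lemma 8 gives

$$\int_0^t\xi_{j-1}\eta_j=O(\rho).\tag{27}$$

This also holds for $j=1$, since $\xi_0=0$.

For $i=j$, Lemma 8 turns the right side of (26) into

$$\varsigma_j\,\frac{\sum_kW_{jk}\operatorname{Re}(R_1\overline{R_2})(\mathrm i\omega_k)}{\sum_kW_{jk}}+O(\rho).$$

Apply this to $H(D)\xi_j=(H/q)[\eta_j]$, and to the components of $\tilde x_j=(\zeta/q)[\eta_j]$. By (10) and the definition of $\sigma_j$,

$$\int_0^t\eta_j\,H(D)\xi_j=\sigma_j\,\frac{\bar\tau}2\int_0^t\tilde x_j^TQ_m\tilde x_j+O(\rho).\tag{28}$$

Now integrate the first component of (13), and integrate (11). Using (9), (14) and (16), we obtain

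$$\frac{\kappa_j(t)}{\lambda^2}=\vartheta_j\int_0^t\eta_j\big(H(D)\xi_j-\xi_{j-1}\big)+O(\rho),$$

$$\mu_j^2-|b_j(t)|^2-\frac{\kappa_j(t)^2}{\lambda^2}=\bar\tau\vartheta_j\int_0^t\tilde x_j^TQ_m\tilde x_j+O(\rho).$$

Combining these with (27) and (28) proves (24).

2) The signals $\nu_j$ and $b_j$ belong to $\mathcal L_2$ and have bounded derivatives, so they tend to zero. Since $e_j,\eta_j\in\mathcal L_2$, we have $\dot\kappa_j\in\mathcal L_1$, so $\kappa_j$ converges.

Letting $t\to\infty$ in (24) and factoring the quadratic gives

$$|\kappa_j^\infty-\kappa_j^\circ|\,\big|2+\sigma_j\kappa_j^\infty+\sigma_j\kappa_j^\circ\big|\le C\rho.$$

Here $\sigma_j\kappa_j^\circ=\sqrt{1+\sigma_j^2\lambda^2\mu_j^2}-1$, and $|\kappa_j^\infty|\le\lambda\mu_j$ by (14). The second factor is therefore at least one, which proves (25). ∎

**Remark 3.** The value $\kappa_j^\circ$ does not depend on $\gamma$, $c$, $A$, or the engines of the other vehicles. An arbitrarily gentle maneuver thus leaves the same residual gain, up to $O(\rho)$.

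If the frequencies tend to zero after $\rho\to0$, then $\sigma_j\to1/k_p$. In this limit, (24) says that $(k_p+\kappa_j)^2+\lambda^2|b_j|^2$ is conserved, and (25) becomes

$$k_p+\kappa_j^\circ=\sqrt{k_p^2+\lambda^2\mu_j^2}.$$

Circular invariants of this kind are classical in scalar adaptive regulation; compare [9]. Theorem 2 shows that one survives under tracking, in a coupled string of any length.

## VI. String Stability of the Actual Platoon After Learning

We call the LP with the gains $\kappa_j^\infty$ the *learned LP*.

**Theorem 3.** *Let Assumption 1 hold. In each statement, the required smallness of $\rho$ is independent of $N$.*

1. *Suppose $h\ge h^*$ and $hq_1\ge q_2$. For every $\lambda$, $\bar\mu$ and $(\omega_k,U_k)$, the learned LP is string stable when $\rho$ is small enough.*
2. *Suppose $h<h^*$. Fix $\mu\in(0,\mu^*)$ and a single sinusoid with $q_0+(hq_1-q_2)\omega_1^2>0$, as holds at all low frequencies. There are a weight $\lambda$, a neighborhood $\mathcal I$ of $\mu$, a frequency $\omega_*$ and a number $M_0>1$ with the following property. If all $\mu_j\in\mathcal I$ and $\rho$ is small enough, every follower of the learned LP is stable, but*

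$$\prod_{j=1}^N\big|T_{\kappa_j^\infty}(\mathrm i\omega_*)\big|\ge M_0^N.$$

3. *Suppose $hq_1<q_2$. Fix $\mu\in(0,\mu^*)$ and a single sinusoid with $q_0+(hq_1-q_2)\omega_1^2<0$. There are a weight $\lambda$ and a neighborhood $\mathcal I$ of $\mu$ such that, if all $\mu_j\in\mathcal I$ and $\rho$ is small enough, every follower of the learned LP is unstable.*

*Proof.* 1) By (10), $\sigma_j>0$. Hence $\kappa_j^\infty\ge-C\rho$ by Theorem 2, and Theorem 1 applies.

2) For a single sinusoid, $\sigma_j$ is independent of $j$, and here it is positive. With $\mu_j=\mu$, the value $\kappa_j^\circ$ ranges over $(0,\infty)$ as $\lambda$ does. Choose $\lambda$ so that it equals the gain $\kappa_*$ of Theorem 1. Choose $\omega_*$ and $M_0$ with $1<M_0<|T_{\kappa_*}(\mathrm i\omega_*)|$. By (25), all $\kappa_j^\infty$ are as close to $\kappa_*$ as desired when $\mathcal I$ and $\rho$ are small. The claim follows by continuity.

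3) Now $\sigma_j<0$, so $\kappa_j^\circ\to-\infty$ as $\lambda\to\infty$. As in 2), we can arrange that all $\kappa_j^\infty<-k_p$. Then $p+\kappa_j^\infty H$ is negative at $s=0$ and has a positive real root. ∎

**Remark 4.** Take $\bar\tau=\tau_j=0.1$, $\Lambda_j=0.6$ and $\omega_1=0.5$, so that $\mu_j=0.4$. The table gives rounded values of the formulas above; these are not simulations. The first row has $h^*\approx0.50$. The second uses a scalar adaptation matrix.

| $k_p$ | $k_d$ | $h$ | $Q_m$ | $\lambda$ | $\mu^*$ | $\kappa_j^\circ$ | $\omega_*$ | Gain per vehicle |
|---|---|---|---|---|---|---|---|---|
| 0.2 | 0.7 | 0.3 | $I$ | 5 | 0.49 | 1.74 | 1.2 | 1.25 |
| 0.2 | 0.2 | 0.5 | $\operatorname{diag}(1,1,10,1)$ | 1 | 0.68 | 0.21 | 0.62 | 1.26 |

Theorem 3 concerns frozen gains. The last result shows that leaving the adaptation on does not remove the amplification at standstill. There, $\xi_j$ is the displacement of vehicle $j$ from its rest position.

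**Theorem 4.** *Consider case 2) of Theorem 3, with $\mathcal I$ and $\rho$ small enough. Restart the adaptive platoon (4), (5) from the learned gains, with $u_{in}=0$. Let all states of the AP, RP and VP be zero initially, except for $a_1(0)=a_*\ne0$. There are $E_*,C>0$, independent of $N$ and $a_*$, such that*

$$\max_{j\le N}\ \|\xi_j\|_{\mathcal L_2(0,\infty)}\ge E_*$$

*for all sufficiently small $|a_*|$ and all $N\ge C\log(1/|a_*|)$.*

*If the gains start instead from $\hat k_j=0$, or from their ideal values, then $\xi_j\equiv0$ for all $j\ge2$.*

*Proof.* In this proof, constants may also depend on $\gamma$ and $c$. The VP is at rest, so $x_j=\delta_j$ by Lemma 3. If $\kappa_j(0)=0$ and $j\ge2$, then $\xi_j\equiv0$ and $\beta_j\equiv\beta_j(0)$ solve the equations, whatever $\xi_{j-1}$ is. Uniqueness proves the last assertion.

Let $M=\sup_\omega|T_{\kappa_*}(\mathrm i\omega)|>1$. Choose $\theta>0$ so that

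$$M_-:=M-6\theta>1,\qquad M_+:=M+\theta<M_-^3.$$

Write $T_j=T_{\kappa_j^\infty}$. For small $\mathcal I$ and $\rho$, all $\kappa_j^\infty$ lie in a compact interval of stabilizing gains, and $|T_j-T_{\kappa_*}|\le\theta$ on the imaginary axis.

*Nonlinear remainder.* By Lemma 3,

$$(p+\kappa_j^\infty H)(D)\,\xi_j=\kappa_j^\infty\xi_{j-1}+(\beta_j(t)-\beta_j(0))^T\delta_j.$$

Identity (11) gives $\chi_j\le C$. Hence (5) gives $\|\beta_j-\beta_j(0)\|_\infty\le C\|\delta_j\|_2\|X_j\|_2$. The last term above therefore has $\mathcal L_2$ norm at most $C(\|X_j\|_2+\|\xi_{j-1}\|_2)^3$.

If $j\ge2$ and $\xi_{j-1}$ is small in $\mathcal L_2(0,\infty)$, continuity in $t_f$ gives $\|X_j\|_2\le C\|\xi_{j-1}\|_2$. Thus, with all norms from now on taken on $(0,\infty)$,

$$\|\xi_j-T_j[\xi_{j-1}]\|_2\le C\|\xi_{j-1}\|_2^3.\tag{29}$$

In the same way, $\|\xi_1-f_1\|_2\le C|a_*|^3$, where $f_1$ has the Laplace transform $\bar\tau a_*/(p+\kappa_1^\infty H)$.

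*Linear growth.* Put $f_j=T_j[f_{j-1}]$ for $j\ge2$, and $E_j=\|f_j\|_2$. Then $E_1$ is comparable to $|a_*|$, and $E_{j+1}\le M_+E_j$. Parseval's identity, restricted to the frequencies where $|T_{\kappa_*}|>M-\theta$, gives

$$E_j\ge(M-2\theta)^{j-1}E_1/C.\tag{30}$$

Where $|T_{\kappa_*}|\le M-4\theta$, all $|T_j|\le M-3\theta$. By (30), the share of $E_j^2$ carried by these frequencies tends to zero geometrically. At all other frequencies, $|T_{j+1}|\ge M-5\theta$. Hence $E_{j+1}\ge M_-E_j$ beyond a fixed index. Using (30) for the earlier indices, we obtain

$$E_k\le CM_-^{k-l}E_l\qquad(k\le l).\tag{31}$$

*Comparison.* Fix a small $E_0>0$, and take $|a_*|$ so small that $E_1\le E_0$. Let $n$ be the largest index with $E_1,\dots,E_n\le E_0$. By (30), $n+1\le C\log(1/|a_*|)\le N$.

We claim that $\|\xi_l-f_l\|_2\le E_l/2$ for $l\le n$. If this holds for all indices below $l$, then (29) and (31) give

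$$\|\xi_l-f_l\|_2\le C\sum_{k=1}^{l}M_+^{l-k}E_k^3\le CE_l^3\sum_{k=1}^{l}\Big(\frac{M_+}{M_-^3}\Big)^{l-k}\le CE_l^3\le\frac{E_l}2$$

for small $E_0$. The claim follows by induction. Therefore $\|\xi_n\|_2\ge E_n/2\ge E_0/(2M_+)=:E_*$. ∎

**Remark 5.** The effect is easy to avoid. The ideal gain on $e_j$ is zero for every engine, so it can be left unadapted. Identity (11), and with it the barrier bound, then holds with $\kappa_j\equiv0$. The single-parameter laws of [12], [13] do not adapt a separate spacing gain, and Theorems 3 and 4 do not apply to them.

## VII. Conclusion

This work has identified the platoon to which the adaptive design of [6] converges under multisine maneuvers at high cruising speed, for a nominal leader, an equilibrium start with zero gains, and mismatch below $\mu^*$. The engine mismatch is learned exactly, but part of the initial parameter error is transferred to a gain that the virtual platoon never excites. That gain is given by (25), uniformly in the platoon length. In this regime, the learned platoon is string stable for all weights, engines and maneuvers exactly when $h\ge h^*$ and $hq_1\ge q_2$. Since $h^*\ge2\bar\tau$, adaptation can bring back the time gap restriction that communication had removed.

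The analysis is asymptotic: the threshold $\rho_0$ has not been evaluated numerically, and the limit may be approached slowly, especially far from the leader. Moderate speeds, mismatches at or above $\mu^*$, and an uncertain leader remain open.
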